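# On the Optimal Weight Tolerance of Swarm Stability in Descriptor Compartmental Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how much weight uncertainty a linear time-invariant descriptor compartmental network can tolerate without losing swarm stability, when its weights are chosen optimally. The uncertainty may create weak new arcs. The protocol is regular and stable on two vertices, and the largest phase of its finite eigenvalues is $\theta\in(0,\pi/2]$. Topologies have $m>\pi/\theta$ vertices and a spanning tree. With $\alpha=1+2\theta/\pi$, the optimal relative tolerance of the worst topology has exact order $m^{-\alpha}$. If $\theta<\pi/2$, that of every bidirectional topology of diameter $D$ has exact order $D^{-\alpha}$. If moreover $\pi/\theta$ is not an integer, that of every directed topology is determined within a factor $O((\log\log m)^\alpha)$. Three instances illustrate the results.

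## 1. Introduction

In a compartmental network, vertices move only through exchanges with their neighbors. The network is swarm stable if states that start close together stay close together. Cai and Khan [1] related this property, for descriptor protocols, to the products of the Laplacian eigenvalues with the finite eigenvalues of the protocol. They remarked that even critical swarm stability can survive uncertain weights, and they listed robustness as a topic for further work.

Several neighboring questions have been studied. Zelazo and Bürger [2] and Mukherjee and Zelazo [3] computed edge-weight margins of given first-order consensus networks. Nishikawa *et al.* [4] showed that networks optimized for convergence can be highly sensitive to perturbations. Tegling *et al.* [5] proved that higher-order consensus with fixed gains loses stability on certain growing graph families, including directed rings. Middleton and Braslavsky [6] derived performance limits for heterogeneous vehicle strings.

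On the design side, Fisher and Fuller [7] obtained real simple spectra by diagonal scaling with successively separated scales. Poignard *et al.* [8] proved that simple Laplacian spectrum is structurally generic. Recently, Yu *et al.* [9] gave topological conditions for real Laplacian spectrum, and noted that unequal weights can produce it on a directed triangle. These works do not determine how robust a prescribed topology can be made.

That question is the subject here. Under the assumptions of the abstract, there are three contributions.

1) No choice of weights gives a tolerance above $Cp^{-\alpha}$, where $p$ is a packing radius of the topology. For $\theta=\pi/2$ there is the further limit $6/(m-2)$.

2) Weights are constructed with tolerance at least $cr^{-\alpha}$ for $\theta<\pi/2$, and at least $c/(mr)$ for $\theta=\pi/2$, where $r$ is a covering radius.

3) When the number of neighbors is bounded, the ratio of largest to smallest weight needed for swarm stability has worst-case order exactly $m^\alpha$.

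Two classical ideas are used. Robust stability forces analytic functions to omit values, as in Tannenbaum's gain margin problem [10] and in simultaneous stabilization [11]. Partial products can be controlled by interleaving large and small parameters, as in stable Chebyshev iteration [12].

Section 2 describes the model and defines the tolerance. Section 3 proves the bounds. Section 4 gives instances, and Section 5 concludes.

## 2. Problem Description and Preliminaries

### 2.1. Descriptor compartmental networks

A *network* is a nonnegative $m\times m$ matrix $W=[w_{ij}]$ with zero diagonal. Vertex $j$ is a neighbor of $i$ if $w_{ij}>0$. The Laplacian is $L=\operatorname{diag}(W\mathbf 1)-W$. Multiples of $\mathbf 1$ are called constant vectors, and $\|\cdot\|$ denotes the maximum absolute row sum. The dynamics is

$$E\dot x_i=F\sum_{j=1}^m w_{ij}(x_j-x_i),\qquad i=1,\dots,m,\tag{1}$$

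where $E,F\in\mathbb R^{n\times n}$ and $E$ may be singular. Solutions are continuously differentiable.

*Definition 1* (Swarm Stability) [1]: System (1) is *swarm stable* if for every $\varepsilon>0$ there is $\delta>0$ such that $\max_{i,j}\|x_i(0)-x_j(0)\|<\delta$ implies $\max_{i,j}\|x_i(t)-x_j(t)\|<\varepsilon$ for all $t>0$.

The pencil $(E,F)$ is assumed regular. It is therefore equivalent to $(\operatorname{diag}(I,N_0),\operatorname{diag}(F_1,I))$ with $N_0$ nilpotent [13], and its finite eigenvalues are those of $F_1$. Two further assumptions hold throughout.

- The matrix $-F_1$ is Lyapunov stable. This is what swarm stability of two coupled vertices requires.
- Some finite eigenvalue is not real. Otherwise every network with a spanning tree is swarm stable.

Put

$$\theta=\max_{0\ne\mu\in\operatorname{spec}F_1}|\arg\mu|\in(0,\tfrac\pi2],\qquad \alpha=1+\frac{2\theta}{\pi},\qquad \Sigma=\{0\}\cup\{\lambda:|\arg\lambda|\le\tfrac\pi2-\theta\}.$$

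The letters $c,C$ denote positive constants that depend only on $\theta$ and may change between occurrences. The notation $a\asymp b$ means $cb\le a\le Cb$.

The following form of the eigenvalue matching in [1] will be needed.

*Lemma 1:* Let $W$ have a spanning tree. If (1) is swarm stable, then $\operatorname{spec}L\subset\Sigma$. Conversely, (1) is swarm stable if all nonzero eigenvalues of $L$ satisfy $|\arg\lambda|<\pi/2-\theta$, or if all eigenvalues of $L$ are real and simple.

*Proof:* Let $\bar L$ be the operator induced by $L$ modulo constant vectors. Its eigenvalues are the $m-1$ nonzero eigenvalues of $L$, and they have positive real parts. The state differences split into parts satisfying

$$\dot y_1=-(\bar L\otimes F_1)y_1,\qquad (\bar L^{-1}\otimes N_0)\dot y_2=-y_2 .$$

Nilpotency forces $y_2=0$, while $y_1(0)$ is arbitrary. So swarm stability is equivalent to Lyapunov stability of $-\bar L\otimes F_1$. Both spectra are closed under conjugation, which gives the necessary condition.

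Under the first sufficient condition, the zero eigenvalue of $F_1$, if present, is semisimple, and all other eigenvalue products have positive real parts. Under the second, $-\bar L\otimes F_1$ is similar to a direct sum of positive multiples of $-F_1$. □

### 2.2. Weight tolerance

A *topology* $G$ is a digraph on $m>\pi/\theta$ vertices that has a spanning tree. A *weighting* of $G$ is a network whose positive entries are exactly the arcs of $G$. The topology is *bidirectional* if the reverse of every arc is an arc. Its weights need not be symmetric.

*Definition 2* (Tolerance): The *tolerance* $\rho(W)$ is the supremum of all $\rho\ge0$ such that (1) is swarm stable on every network $W'$ that has a spanning tree and satisfies $\|W'-W\|\le\rho\|W\|$. It is zero if there is no such $\rho$. The *optimal tolerance* $\tau(G)$ is the supremum of $\rho(W)$ over the weightings of $G$.

*Remark 1:* For singular $E$, networks without a spanning tree are never swarm stable. Indeed, $v\otimes\xi(t)$ solves (1) for any nonconstant $v\in\ker L$ and any smooth $\xi(t)\in\ker E$.

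Let $d(i,j)\in[0,\infty]$ be the least number of steps from $i$ to $j$, where each step leads to a neighbor. Let $B_h(i)=\{j:d(i,j)<h\}$. Let $k=\lfloor\pi/\theta\rfloor$, and let $k'$ be the largest integer strictly below $\pi/\theta$.

*Definition 3* (Radii): The *packing radius* $p$ of $G$ is the largest integer $h$ for which some $k+1$ vertices have pairwise disjoint sets $B_h$. The *covering radius* $r$ is the least integer $h$ for which some set of at most $k'$ vertices meets every $B_h(i)$.

Both radii lie between $1$ and $m$.

## 3. Optimal Weight Tolerance of Descriptor Compartmental Networks

### 3.1. Limits that hold for all weights

Suppose that $\rho(W)>1/R$, and scale $W$ so that $\|W\|=R$. For a row-stochastic matrix $Q$, adding the off-diagonal part of $Q$ to $W$ produces the Laplacian $L+I-Q$. Lemma 1 then gives

$$\operatorname{spec}(L+I-Q)\subset\Sigma\quad\text{for every stochastic }Q.\tag{2}$$

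An upper bound on the tolerance thus follows from a lower bound on $R$ under (2).

Let $\Omega=\{s\ne1:|\arg(s-1)|<\alpha\pi/2\}$. For $s\in\Omega$, the matrix $s+L-Q$ is invertible by (2), and it maps $\mathbf 1$ to $(s-1)\mathbf 1$. Hence

$$(s+L-Q)y\ \text{ is constant}\quad\Longrightarrow\quad y\ \text{ is constant}.\tag{3}$$

Taking $Q=I$ at the point $s+1\in\Omega$ shows that $s+L$ is also invertible.

For real $s>0$, the matrix

$$P(s)=s(s+L)^{-1}=\frac{s}{R+s}\sum_{j\ge0}\Big(\frac R{R+s}\Big)^j(I-L/R)^j$$

is stochastic. Write $P_{aB}=\sum_{j\in B}P_{aj}$ for a vertex set $B$. The series shows that

$$P_{aB}(s)\le\Big(\frac R{R+s}\Big)^{x}\qquad\text{if } d(a,B)\ge x.\tag{4}$$

*Lemma 2:* Assume (2). For vertices $a,b$ and a vertex set $B$, let $g(s)=(e_a-e_b)^T(s+L)^{-1}\mathbf 1_B$. Then $g=2\phi/(1+\phi^2)$ for a holomorphic map $\phi$ of $\Omega$ into the open unit disc. If $d(a,B)$ and $d(b,B)$ are both at least $x$, then

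$$|g(s)|\le2\exp\Big(-cx\Big(\frac{s-1}R\Big)^{1/\alpha}\Big),\qquad 1<s\le1+R.$$

*Proof:* Suppose $g(s)=1/t$ with $s\in\Omega$ and $0<t\le1$. Take

$$y=(s+L)^{-1}\mathbf 1_B,\qquad Q=t\mathbf 1_Be_a^T+(\mathbf 1-t\mathbf 1_B)e_b^T.$$

Then $(s+L-Q)y=-y_b\mathbf 1$ although $y_a\ne y_b$, contrary to (3). Exchanging $a$ and $b$ shows that $g$ omits $(-\infty,-1]\cup[1,\infty)$. The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ takes the unit disc conformally onto the complement of this set. This defines $\phi$, and $|\phi|\le|g|\le2|\phi|$ for real $s$.

The coordinate $z=((s-1)/R)^{1/\alpha}$ takes $\Omega$ onto the right half-plane. By (4), $|\phi|\le2^{-x}$ on the slit $z\in[1,\infty)$. The harmonic measure of this slit at $z\in(0,1)$ is $\frac2\pi\arcsin z\ge\frac2\pi z$. The two-constants theorem gives $|\phi|\le2^{-2xz/\pi}$. □

*Proposition 1:* Every topology satisfies $\tau(G)\le Cp^{-\alpha}$. If $\theta=\pi/2$, it also satisfies $\tau(G)\le6/(m-2)$.

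*Proof:* Suppose the first claim fails. Then there is a sequence of weighted topologies satisfying (2) along which $\eta=pR^{-1/\alpha}\to\infty$. All limits below refer to this sequence.

*Step 1: influence stays local.* Fix a vertex $a$, and put $U(s,x)=P_{aB}(s)$ with $B=\{j:d(a,j)\ge x\}$. The claim is that, uniformly in $a$,

$$U(s,p)\to0\qquad\text{for each fixed real }s\ge2.\tag{5}$$

Along a subsequence with $p$ bounded one has $R\to0$, and (4) suffices. So assume $p\to\infty$.

The resolvent identity $P(2s)P(s)=2P(s)-P(2s)$ gives

$$U(s,x)-U(2s,x)=\sum_bP_{ab}(2s)\big(P_{bB}(s)-P_{aB}(s)\big).$$

Let $0<x'<x$. The vertices $b$ with $d(a,b)\ge x'$ contribute at most $U(2s,x')$. Every other $b$ has $d(b,B)\ge x-x'$, so Lemma 2 applies to it. For $2\le s\le1+R$ this yields

$$U(s,x)\le2U(2s,x')+2s\exp\Big(-c(x-x')\Big(\frac{s-1}R\Big)^{1/\alpha}\Big).$$

Iterate with $s_j=2^js$ and $x_j=p/2+p/(2j+2)$, stopping at the first $J$ with $s_J>1+R$. Then $2^J\le1+R$, and $U(s_J,x_J)\le2^{-p/2}$ by (4). Therefore

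$$U(s,p)\le(1+R)2^{-p/2}+2s\sum_{j\ge0}4^j\exp\Big(-c\eta\frac{2^{j/\alpha}}{(j+2)^2}\Big).$$

Both terms tend to zero, since $R=o(p^\alpha)$ and $\eta\to\infty$. This proves (5).

*Step 2: distant regions can be joined in an unstable cycle.* Choose $a_0,\dots,a_k$ with disjoint sets $B_p(a_i)$, and enlarge the first set so that they partition the vertices. Let $\Phi$ have the indicators of these sets as columns, and let $\Psi$ have rows $e_{a_i}^T$. Put $H(s)=\Psi(s+L)^{-1}\Phi$. By (5), $sH(s)\to I$ for real $s\ge2$.

Each difference $H_{ij}-H_{0j}$ is a function $g$ of Lemma 2. Vitali's theorem, applied to the bounded functions $\phi$, shows that these differences converge locally uniformly on $\Omega$ to $(\delta_{ij}-\delta_{0j})/s$. Thus the operator $\bar H(s)$ induced modulo constants converges to $I/s$ there.

Let $\Pi$ be the cyclic permutation matrix of order $k+1$. The limit of $\det(I-\bar\Pi\bar H(s))$ is not identically zero, and it vanishes at $s_*=e^{2\pi\mathrm i/(k+1)}$. This point lies in $\Omega$, because

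$$\arg(s_*-1)=\frac\pi2+\frac\pi{k+1}<\frac\pi2+\theta .$$

By Hurwitz's theorem, late members of the sequence have a point $s\in\Omega$ and a nonconstant vector $v$ with $v-\Pi H(s)v$ constant. Take $Q=\Phi\Pi\Psi$, which is stochastic, and $y=(s+L)^{-1}\Phi v$, which is nonconstant. Then $(s+L-Q)y=\Phi(v-\Pi H(s)v)$ is constant. This contradicts (3) and proves the first claim.

*Step 3: the size limit for $\theta=\pi/2$.* Assume (2) with $R<(m-2)/6$. The $m-1$ eigenvalues of $\bar L$ lie in $[0,2R]$, so two of them, $\lambda$ and $\lambda'$, differ by at most $\delta=2R/(m-2)<1/3$.

Give $\mathbb R^m$ modulo constants the norm $\operatorname{osc}y=\max y_i-\min y_i$. On an invariant plane belonging to $\lambda,\lambda'$, John's theorem provides a Euclidean norm with $|y|\le\operatorname{osc}y\le\sqrt2|y|$. Choose an orthonormal basis $y_1,y_2$ in which $\bar L$ is upper triangular with off-diagonal entry $b\ge0$. Extend the coordinate functionals $\psi_1,\psi_2$ to the whole space with norm at most one.

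Put $K=\delta(y_1\psi_2-y_2\psi_1)$. On the plane, $\bar L+K$ has discriminant $(\lambda-\lambda')^2-4\delta(b+\delta)<0$.

The operator $-K$ is the average of two operators $f\psi$ with $\operatorname{osc}f\le2\sqrt2\delta<1$ and $\psi$ of norm at most one. Represent $f$ by a vector in $[0,1]^m$, and $\psi$ by a difference $q_1-q_2$ of probability vectors. Then the stochastic matrix $fq_1^T+(\mathbf 1-f)q_2^T$ induces $f\psi$. So $-K$ is induced by a stochastic $Q$, and $L+I-Q$ has a nonreal eigenvalue, contrary to (2). □

The perturbations above create new arcs. On the directed ring, the same exponent appears without them.

*Lemma 3* (Schottky's Theorem) [14]: If $f$ is holomorphic in the unit disc and omits $0$ and $1$, then

$$\log|f(\zeta)|\le\big(7+\log^+|f(0)|\big)\frac{1+|\zeta|}{1-|\zeta|}.$$

*Proposition 2:* If (1) is swarm stable on the directed ring with positive weights $w_1,\dots,w_m$, then

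$$\frac{\max_i w_i}{\min_i w_i}\ge\frac{\sin\theta}{29}\Big(\frac m{12}\Big)^\alpha .$$

*Proof:* Scale the smallest weight to $1$, and call the largest $R$. Put $q(s)=\prod_i(1+s/w_i)$ and $T=\sum_i1/w_i$. Since $\det(s+L)=(q(s)-1)\prod_iw_i$, the polynomial $q$ omits $0$ and $1$ in the open sector $|\arg s|<\alpha\pi/2$.

For $|s|\le1/2$ one has $|\sum_i\log(1+s/w_i)-Ts|\le T|s|^2$. Suppose that $T>T_0:=9\pi/\sin\theta$. The disc $|Ts-2\pi\mathrm i|\le\pi\sin\theta$ lies in the sector. On it, $|s|\le1/3$ and $T|s|^2\le9\pi^2/T<\pi\sin\theta$. Rouché's theorem then gives a solution of $q(s)=1$ in the disc, which is impossible.

Hence $T\le T_0$ and $q(1/T_0)\le e$. Apply Lemma 3 to $f(\zeta)=q\big(T_0^{-1}(\frac{1+\zeta}{1-\zeta})^\alpha\big)$. This gives

$$m\log2\le\log q(R)\le8(T_0R)^{1/\alpha},$$

which implies the claim. □

*Remark 2:* Adding $\rho\|W\|$ to each weight of a ring makes the ratio at most $1+1/\rho$. So the ring has tolerance $O(m^{-\alpha})$ as $m\to\infty$ even if only its own arcs are uncertain.

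### 3.2. Construction of the weights

Fix a rooted forest on $m$ vertices with all depths less than $h$, where $2\le h\le m$. Let $V\neq\emptyset$ be its set of non-roots. Each $v\in V$ has its parent as its only neighbor, with a weight $w_v$ to be chosen. A *chain* is a sequence in $V$ in which each vertex is the parent of the next.

The aim is to spread the numbers $w_v^{1/\alpha}$ almost evenly along every chain. Let $\xi_j$ be the fractional part of $j(\sqrt5-1)/2$.

*Lemma 4:* For $j\ne j'$ one has $|\xi_j-\xi_{j'}|\ge1/(3|j-j'|)$. For an interval $J\subset[0,1]$, the number of $j$ with $\xi_j\in J$ among any $N$ consecutive integers is $N|J|+O(\log(2+N|J|))$.

*Proof:* The first statement is Liouville's inequality for the golden ratio. By the Denjoy–Koksma inequality [15], a block of consecutive integers of Fibonacci length has counting error at most $2$.

Write $N$ as a sum of distinct Fibonacci numbers. Only $O(\log(2+N|J|))$ of them exceed $1/|J|$. The others form one block of length at most $3/|J|$, whose error is $O(1)$ by the first statement. □

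The next lemma separates vertices of equal depth while preserving this distribution. Put $\kappa=1/20$.

*Lemma 5:* There are labels $u_v\in[\kappa/h,2]$, $v\in V$, with the following properties for all $y>0$.

(a) The labels of any two distinct vertices differ by at least $\kappa/(8m)$.

(b) In a chain of $N$ vertices, any two labels not exceeding $y$ differ by at least $c/(N(1+Ny))$.

(c) In such a chain, the number of labels not exceeding $y$ is $N\min(y,1)+O(\log(2+Ny))$.

*Proof:* Let $H(v)$ be the number of vertices in a longest chain starting at $v$. Treat the vertices in order of decreasing $H(v)$, so that ancestors come first. A vertex $v$ of depth $j$ with $H(v)=H$ will receive a label in

$$I_v=\xi_j+[\kappa/H,\,2\kappa/H].$$

Call an earlier vertex *close* if its label lies in $\xi_j+[0,3\kappa/H]$. All other earlier labels are at distance at least $\kappa/H$ from $I_v$.

The depth $j'$ of a close vertex satisfies $\xi_{j'}\in\xi_j+[-2\kappa/H,3\kappa/H]$. This interval has length $1/(4H)$. By Lemma 4, distinct depths among $v$ and the close vertices differ by more than $H$. The close vertices therefore start pairwise disjoint chains of $H$ vertices, so there are at most $m/H$ of them. Moreover, the $i$th nearest close ancestor of $v$ is at distance $d_i>iH$.

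Remove from $I_v$ the points within $\kappa/(8m)$ of a close label. Also remove, for each $i$, the points within $\kappa H/(8d_i^2)$ of the label of the $i$th close ancestor. The removed length is at most $\frac{\kappa}{4H}(1+\frac{\pi^2}6)<|I_v|$. Choose $u_v$ in the remainder. This ensures (a).

For (b), let $v'$ be an ancestor of $v$ at distance $d<N$, and let $H=H(v)$. If $d\le H$, then

$$|u_v-u_{v'}|\ge\frac1{3d}-\frac{2\kappa}H\ge\frac1{5d}.$$

If $d>H$, the choice of $u_v$ and the inequality $\kappa/H\le u_v\le y$ give

$$|u_v-u_{v'}|\ge\frac{\kappa H}{8d^2}\ge\frac{\kappa^2}{8N^2y}.$$

For (c), it suffices by monotonicity to treat $y\le1$. In view of Lemma 4, only the vertices with $\xi_j\le y<u_v$ remain to be counted. The $i$th vertex from the bottom of the chain has $H(v)\ge i$, so this event requires $\xi_j\in[0,y]\cap(y-1/i,y]$. By Lemma 4, it occurs $O(1)$ times for $i\le1/y$, and $O(1)$ times in each range $2^l/y<i\le2^{l+1}/y$ with $l\ge0$. There are $O(\log(2+Ny))$ such ranges. □

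Now define the weights by

$$\omega(z)=1+\frac1{\log(e+z)},\qquad Z(z)=\int_0^z\omega,\qquad Z(z_v)=hu_v,\qquad w_v=z_v^\alpha.\tag{6}$$

Since $1<\omega\le2$, one has $\kappa/2\le z_v\le2h$ and $|z_v-z_{v'}|\ge h|u_v-u_{v'}|/2$. By Lemma 5(c), the number of vertices with $z_v\le z$ in a chain of $N$ vertices is

$$\nu(z)=\frac Nh\min(Z(z),h)+O\big(\log(2+Nz/h)\big).\tag{7}$$

The slow decrease of $\omega$ will produce decay along chains, at the cost of only a constant factor in the weights.

In the next two lemmas, $s=\sigma^\alpha e^{\mathrm i\alpha\pi/2}$ with $\sigma\ge0$. If $\alpha<2$, put $\Gamma=1$. If $\alpha=2$, assume $\delta:=\min_v|z_v-\sigma|>0$ and put $\Gamma=1+2\sigma/\delta$.

*Lemma 6:* Let $\kappa/4\le\sigma\le8h$. For a chain of $N\ge0$ vertices, put $\ell=N\sigma/h$. Then the product over the chain satisfies

$$\prod_v\Big|\frac{w_v}{w_v+s}\Big|\le\Gamma\exp\Big(C\log^2(2+\ell)-\frac{c\,\ell}{\log^2(e+\sigma)}\Big).$$

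*Proof:* The product equals $\exp(-\sum_vf(z_v/\sigma))$, where

$$f(t)=\log|1+t^{-\alpha}e^{\mathrm i\alpha\pi/2}|=\tfrac12\log(1-2t^{-\alpha}\sin\theta+t^{-2\alpha}).$$

This function is positive below $t_0=(2\sin\theta)^{-1/\alpha}$ and negative above it. It decreases to $\log\cos\theta$ and then increases to $0$, with $f'(t)=O(t^{-1-\alpha})$ at infinity.

The identity $\int_0^\infty\log(1+\zeta t^{-\alpha})\,dt=\pi\zeta^{1/\alpha}/\sin(\pi/\alpha)$, valid for $|\arg\zeta|<\pi$, gives

$$\int_0^\infty f(t)\,dt=0\tag{8}$$

when $\alpha<2$. For $\alpha=2$, (8) is the elementary identity $\int_0^\infty\log|1-t^{-2}|\,dt=0$.

*The main term.* Define $t_*$ by $Z(\sigma t_*)=h$, so that $t_*\ge1/16$. The main term of (7) corresponds to

$$M=\ell\int_0^{t_*}f(t)\,\omega(\sigma t)\,dt.$$

If $t_*\le t_0$, then $M\ge\ell\int_0^{1/16}f\ge c\ell$. Otherwise, adding the negative tail and using (8) gives

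$$M\ge\ell\int_0^\infty f(t)\big(\omega(\sigma t)-\omega(\sigma t_0)\big)\,dt.$$

This integrand is nonnegative. For $t\le t_0/2$, its second factor is at least $c/\log^2(e+\sigma)$. In both cases, $M\ge c\ell/\log^2(e+\sigma)$.

*The counting error.* Let $\Lambda=b\log(2+\ell)$, where $b\ge2$ is a large constant, and put $\tilde f=\max(-\Lambda,\min(f,\Lambda))$. Since $f(t)\le\log(1+t^{-\alpha})$,

$$\int_0^\infty(f-\Lambda)^+\le Ce^{-\Lambda/\alpha}\le\frac C{2+\ell}.$$

So replacing $f$ by $\tilde f$ lowers $M$ by at most $C$. Integration by parts and (7) now give

$$\sum_v\tilde f(z_v/\sigma)\ge M-C-C\int_0^\infty\log(2+\ell t)\,|\tilde f'(t)|\,dt\ge M-C\log^2(2+\ell).$$

The last step uses the decay of $f'$ and the fact that $\tilde f$ has total variation at most $4\Lambda$.

*Resonant vertices.* One has $f\ge\tilde f$ except where $f<-\Lambda$. If $\alpha<2$, this exception is excluded by taking $b$ large, and the proof is complete.

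If $\alpha=2$, an exceptional vertex satisfies $|z_v-\sigma|\le\sigma(2+\ell)^{-b}$, and hence $u_v\le4\sigma/h$. By Lemma 5(b), two exceptional vertices of the chain would satisfy $|z_v-z_{v'}|\ge c\sigma(2+\ell)^{-2}$, with $c$ independent of $b$. For large $b$ there is thus at most one. Its factor in the product is $z_v^2/|z_v^2-\sigma^2|\le2\sigma/\delta\le\Gamma$. □

*Lemma 7:* Let $A$ be the principal submatrix of the forest Laplacian indexed by $V$. Then $\|(A+s)^{-1}\|\le C$ if $\alpha<2$, and $\|(A+s)^{-1}\|\le C(1+1/\delta)$ if $\alpha=2$.

*Proof:* The $(v,v')$ entry vanishes unless there is a chain $[v',v]$ from $v'$ down to $v$. In that case it equals

$$\frac1{w_{v'}}\prod_{a\in[v',v]}\frac{w_a}{w_a+s}=\frac1{w_{v'}+s}\prod_{a\in(v',v]}\frac{w_a}{w_a+s}.\tag{9}$$

If $\sigma\ge8h$, then $|s|\ge2\|A\|$ and the Neumann series suffices.

If $\sigma\le\kappa/4$, then $|s|\le w_a/2$ for all $a$. On every chain, (7) and $z_a\ge\kappa/2$ give $\nu(z)\le Cz$. Since $\alpha>1$, it follows that $\sum_a1/w_a\le C$. This bounds both the products and the row sums in (9).

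In the remaining range, fix a row $v$. Going upward from $v$, divide $v$ and its non-root ancestors into blocks of $\lceil h/\sigma\rceil$ vertices, numbered $i=0,1,\dots$. The last block may be shorter. In one block, (7) gives $\nu(\sigma t)\le Ct$ for $t\ge1$. Therefore

$$\sum_{v'\text{ in the block}}\max(z_{v'},\sigma)^{-\alpha}\le C\sigma^{-\alpha}.$$

Use the first form of (9) when $z_{v'}\ge\sigma/2$, and the second otherwise. The prefactor is then at most $4\max(z_{v'},\sigma)^{-\alpha}$ in modulus. For $v'$ in block $i$, Lemma 6 applies with $i\le\ell\le9(i+1)$. With $\beta=\log^2(e+\sigma)$, the row sum is at most

$$C\Gamma\sigma^{-\alpha}\sum_{i\ge0}\exp\big(C\log^2(2+i)-ci/\beta\big).$$

Since $\log^2(2+i)=O(1+i^{1/4})$, Young's inequality bounds the series by $C\beta\exp(C\beta^{1/3})\le C\sigma$. The row sum is thus at most $C\Gamma\sigma^{1-\alpha}$, which gives both claims. □

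The roots are handled by two classical facts.

*Lemma 8* [16, 17]: Let $S$ be a Laplacian of order at most $l$, where $l\ge2$. Its nonzero eigenvalues satisfy $|\arg\lambda|\le\pi/2-\pi/l$. The entries of $\operatorname{adj}(s+S)$ are polynomials in $s$ with nonnegative coefficients.

*Proposition 3:* Every topology satisfies $\tau(G)\ge cr^{-\alpha}$ if $\theta<\pi/2$, and $\tau(G)\ge c/(mr)$ if $\theta=\pi/2$.

*Proof:* Take a shortest-path forest of $G$ with at most $k'$ roots and depths less than $h=r$. Let $W$ carry the weights (6), so that $\|W\|\le(2r)^\alpha$.

First choose a set of test points $s$, containing $0$, on which $\|(A+s)^{-1}\|\le M_0$.

- If $\alpha<2$, use the closed sector $|\arg s|\le\alpha\pi/2$. The resolvent is holomorphic there and vanishes at infinity. Lemma 7, conjugation and the maximum principle give $M_0=C$.
- If $\alpha=2$, there is one root. Use the $m$ points $s=-\sigma^2$, where $\sigma$ is $0$, $8h$, or a midpoint between consecutive values $z_v$. Lemma 5(a) gives $\delta\ge cr/m$, so one may take $M_0=Cm/r$.

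Let $W'$ be any network with $\|W'-W\|\le\varepsilon:=c_0/M_0$, where $c_0$ is a small constant. Partition its Laplacian into non-roots and roots:

$$L'=\begin{bmatrix}A'&L_{12}\\L_{21}&L_{22}\end{bmatrix},\qquad\|A'-A\|\le2\varepsilon,\qquad\|L_{21}\|\le\varepsilon.$$

At each test point, all matrices on the segment from $A+s$ to $A'+s$ are invertible, and $\|(A'+s)^{-1}\|\le2M_0$. In particular, $A'$ is a nonsingular M-matrix. Hence $X=-A'^{-1}L_{12}$ is stochastic, and $S=L_{22}+L_{21}X$ is a Laplacian of order at most $k'$. The Schur complement formula and the resolvent identity give

$$\det(L'+s)=\det(A'+s)\det\big(S+s+sY(s)\big),\qquad Y(s)=-L_{21}(A'+s)^{-1}X,\tag{10}$$

with $\|Y(s)\|\le2c_0$ at the test points.

Let $\alpha<2$, so that $k'\ge2$, and let $s\ne0$ be a test point. Lemma 8 and the identity $s\operatorname{adj}(s+S)\mathbf 1=\det(s+S)\mathbf 1$ give

$$\|s(s+S)^{-1}\|\le\frac{\det(|s|+S)}{|\det(s+S)|}\le\prod_{\lambda\in\operatorname{spec}S}\frac{|s|+|\lambda|}{|s+\lambda|}\le\Big(\sin\frac{\pi/k'-\theta}2\Big)^{-k'}.$$

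For small $c_0$, the determinant (10) is therefore nonzero. All nonzero eigenvalues of $L'$ thus satisfy $|\arg\lambda|<\pi/2-\theta$.

Let $\alpha=2$. Then $S=0$, and the polynomial $\det(L'+s)/s$ equals $\det(A'+s)(1+Y(s))$. At each test point it has the sign of $\det(A+s)=\prod_v(z_v^2-\sigma^2)$. These $m$ signs alternate, so the polynomial has $m-1$ distinct negative roots. The spectrum of $L'$ is thus real and simple.

In both cases, Lemma 1 gives swarm stability whenever $W'$ has a spanning tree. Finally, give the unused arcs of $G$ positive weights with row sums at most $\min(1,\varepsilon/2)$. The resulting weighting has tolerance at least $c\varepsilon/r^\alpha$, as claimed. □

### 3.3. Sharp orders

*Corollary 1:* For every $\theta\in(0,\pi/2]$, the minimum of $\tau(G)$ over topologies on $m$ vertices is $\asymp m^{-\alpha}$. If $\theta=\pi/2$, topologies of bounded covering radius have optimal tolerance of exact order $1/m$.

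*Proof:* Always $r\le m$, and the directed ring has $p=\lfloor m/(k+1)\rfloor$. Apply Propositions 1 and 3. □

*Corollary 2:* Let $\theta<\pi/2$.

1) If $G$ is bidirectional, a directed tree or a directed ring, then $\tau(G)\asymp D^{-\alpha}$, where $D$ is its largest finite distance.

2) If $\pi/\theta$ is not an integer, then every topology satisfies

$$cr^{-\alpha}\le\tau(G)\le C(\log\log m)^\alpha\,r^{-\alpha}.$$

*Proof:* In 1), $r\le D+1$. Equally spaced vertices on a shortest path of length $D$ give $p\ge\max(1,\lfloor D/(2k+1)\rfloor)$.

In 2), $k'=k$, and it suffices to show $r\le Cp\log\log m$. Among any $k+1$ vertices, two can reach a common vertex within $p$ steps. In a given vertex set, form disjoint pairs of this kind until at most $k$ vertices remain, and replace each pair by its common vertex. This at least halves the excess of the size over $k$.

Put $t=k(1+\lfloor\log_2m\rfloor)$ and $q=p\lceil\log_2t\rceil$. Repeated pairing shows that any $t$ vertices are covered by some $k$ centers, in the sense that each reaches a center within $q$ steps.

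For a nonempty vertex set $X$, some $k$-tuple of centers therefore covers at least $|X|^t/m^k$ of the tuples in $X^t$. It covers at least $m^{-k/t}|X|\ge|X|/2$ vertices of $X$. Repeating on the uncovered vertices covers $G$ by at most $t$ centers. These are in turn covered by $k$ centers. Hence $r\le2q+1$. □

*Corollary 3:* Every topology with at most $\Delta$ neighbors per vertex has a swarm stable weighting by integers in $[1,C\Delta m^\alpha]$. For bounded $\Delta$, this order is optimal in the worst case, even among real weights.

*Proof:* By Corollary 1, some weighting can be scaled so that $\|W\|\le C\Delta m^\alpha$ and $\rho(W)\|W\|>\Delta$. Round each positive weight up. Optimality is Proposition 2. □

## 4. Instances

The first instance is the critically stable five-vertex network of [1, Section 4]. Its protocol has $\theta=\pi/2$, and its weights are

$$W=\begin{bmatrix}0&0&1&0&0\\b&0&0&0&0\\1&1&0&0&1\\1&1&2&0&0\\b&0&0&0&0\end{bmatrix}$$

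with $b=1$. For general $b$, the Laplacian eigenvalues are $0$, $4$, $b$ and the roots of $\lambda^2-(4+b)\lambda+4b+2$. At $b=1$ they are real and simple, so the tolerance is positive. At $b=1.2$ the last two are $2.6\pm0.2\mathrm i$, so the tolerance is at most $0.05$.

The second instance is the directed path with unit weights. Fix $q\in(\cos\theta,1)$, and close the path into a ring by an arc of weight $\varepsilon=q^{m-1}$. The equation $\det(s+L)=0$ becomes

$$(s+\varepsilon)(1+s)^{m-1}=q^{m-1}.$$

Taking $(m-1)$th roots and applying Hurwitz's theorem shows that its solutions approach every point of the circle $|1+s|=q$ as $m\to\infty$. This circle enters the sector $|\arg s|<\alpha\pi/2$. Equal weights therefore have tolerance at most $q^{m-1}$ for large $m$, whereas the weights (6) achieve order $m^{-\alpha}$.

The third instance is the directed ring with $\theta=\pi/2$ and

$$w_j=\cos\frac\pi{4m}-\cos\frac{(2j-1)\pi}{2m},\qquad j=1,\dots,m.$$

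Its Laplacian eigenvalues solve $T_m(\cos\frac\pi{4m}-\lambda)=\cos\frac\pi4$, where $T_m$ is the Chebyshev polynomial. They are real and simple, so the ring is swarm stable. The weight ratio is asymptotic to $64m^2/(3\pi^2)$, which matches the order in Proposition 2.

## 5. Conclusion

For the protocols considered, the phase $\theta$ fixes the exponent $1+2\theta/\pi$ that governs the best attainable robustness of swarm stability. The upper bound holds for all weights, and a construction on a spanning forest attains its worst-case order, including in the critical case. For $\theta<\pi/2$, the two bounds also agree on each bidirectional topology, directed tree and directed ring.

Three gaps remain for individual topologies. The factor $(\log\log m)^\alpha$ in Corollary 2 has not been removed. When $\pi/\theta$ is an integer, the two radii may be far apart on general directed topologies. When $\theta=\pi/2$, the bounds $c/(mr)\le\tau(G)\le C/\max(m,p^2)$ need not match at intermediate radii.
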